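# Mini-Batch Noise Can Keep Regret Matching Out of Equilibrium in Deep Learning Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schuurmans and Zinkevich reduced neural network training to a game and proposed to solve it by running regret matching at every neuron on sampled gradients. We show that this method can stay away from the Nash equilibria forever, and that sampling is the cause. The example is a linear network with two hidden units, squared loss, and a large $L_1$ ball at each neuron. On an open set of training sets, for every fixed batch size, and with positive probability under Gaussian initialization, the Nash gap never falls below a constant. The loss can be made to exceed its minimum by any prescribed factor. With exact gradients, the same initial regrets lead to an equilibrium. The mechanism is a rotation of the hidden layer driven by the noise. Such motion is typical: on almost every sufficiently large training set, SGD with steps $\eta/\sqrt k$ on a square two-layer linear network of width at least two has probability zero of converging to a global minimizer.

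## 1 Introduction

This paper asks whether the algorithm proposed for deep learning games solves them. Schuurmans and Zinkevich [17] showed that the KKT points of a training problem are the Nash equilibria of a game with one learner at each neuron. They gave each learner the regret matching rule [8], fed it mini-batch gradients, and obtained accurate, sparse networks without a step size. They left convergence to equilibrium open [17, Appendix J]. Recent work with exact gradients supports a positive answer [3, 6, 7].

Our main result is that with mini-batches the answer is negative, already for a network of five neurons with identity gates. The failure survives every small perturbation of the data and every fixed increase in batch size. It disappears when the gradients are exact.

The reason is specific to layered models. The hidden units of a linear network can be rotated without changing its predictions, and sampling noise drives such a rotation at a steady rate per unit of $\log k$, where $k$ counts rounds. Regret matching judges an edge by its performance over all past rounds. An unused edge can therefore lose on that comparison even though, on every round, some unused edge would help.

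The closest earlier results are a counterexample for follow the regularized leader [2] and an example of noise-driven circulation built from a designed loss and designed noise [13]. Section 4 compares them with ours.

## 2 Games in Which the Weights Settle

We begin with the cases where nothing goes wrong, which serve as a control.

**DLP (Deep Learning Problem)** A feedforward network has convex differentiable gates, a convex differentiable loss, and $T$ training examples. The weights $\theta_v$ entering vertex $v$ lie in a polytope $\Theta_v$. The problem is to minimize the average loss $L(\theta)$ over $\Theta=\prod_v\Theta_v$.

**DLG (Deep Learning Game)** One protagonist chooses each $\theta_v$. The remaining players choose affine minorants of the gates and the loss.

We use only the following facts [17, Lemma 3 and Theorem 4]. For each $\theta$, the remaining players have unique best responses. Against these, the utility of protagonist $v$ is affine, with gradient $-\nabla_vL(\theta)$. The joint action is a Nash equilibrium exactly when $\theta$ is a KKT point, that is, when the **Nash gap**
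$$\operatorname{gap}(\theta)=\max_v\max_{\theta_v'\in\Theta_v}\nabla_vL(\theta)\cdot(\theta_v-\theta_v')$$
is zero.

### 2.1 Learning Algorithms

The extreme points of $\Theta_v$ are called **experts** and form the columns of a matrix $H_v$. For the $L_1$ ball of radius $\beta$ they are the signed coordinate vectors of length $\beta$. Protagonist $v$ keeps a vector $r_v$ of **scores**, converts it to a distribution $\rho_v$, and plays $\theta_v=H_v\rho_v$.

Each round draws $b$ examples independently and uniformly. Let $g_v$ be the negative gradient of their average loss. The **full-batch** version uses $g_v=-\nabla_vL$. All vertices then update simultaneously by one of the three rules of [17].

| Rule | Increment of $r_v$ | Distribution $\rho_v$ |
|---|---|---|
| Regret matching (RM) | $H_v^\top g_v-(\theta_v\cdot g_v)\mathbf 1$ | proportional to $(r_v)_+$ |
| Exponentiated weights (EWA) | $\eta^{(k)}H_v^\top g_v$ | proportional to $\exp(r_v)$ |
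| Projected SGD (PSGD) | $\eta^{(k)}H_v^\top g_v$ | projection of $r_v$ onto the simplex |

RM plays uniformly if no score is positive. In [17] its initial scores are Gaussian with a large variance. Note that PSGD is the lazy form of projection, since it retains the unprojected scores.

**Theorem 1** *Start RM with a positive score at every vertex.*

*(1) For any batch size, almost surely on the event that $\theta^{(k)}$ converges, the limit has Nash gap zero. With $L_1$ balls, a weight is eventually exactly zero if its limiting partial derivative is not of largest magnitude at its vertex.*

*(2) If the gates and loss are real analytic, there is an $R_0$ such that full-batch RM converges to a point of Nash gap zero whenever the initial scores satisfy $|(r_v)_+|\ge R_0$ for all $v$.*

The appendices contain every proof. By Theorem 1, RM can fail only if its weights keep moving.

## 3 Games in Which the Weights Rotate

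We first show that perpetual motion requires no special data.

**TLP (Two-layer Linear Problem)** Given $(x_t,y_t)\in\mathbb R^n\times\mathbb R^n$ for $t\le T$, minimize the average of $\frac12|ABx_t-y_t|^2$ over $A,B\in\mathbb R^{n\times n}$.

**Theorem 2** *Let $n\ge2$ and $T\ge2n+1$. For Lebesgue almost every training set the following holds. For every batch size, every $\eta>0$ and every starting point, the probability that SGD with steps $\eta/\sqrt k$ converges to a global minimizer of the TLP is zero.*

The theorem concerns the weights, and the motion need not affect the loss. It becomes harmful when another neuron is deciding whether to use the hidden units.

**RLG (Rotating Layer Game)** This is the DLG of the network
$$h=Bx,\qquad (o_1,o_2)^\top=Ah,\qquad o_3=c_1h_1+c_2h_2+c_0,$$
where $x,h\in\mathbb R^2$ and the loss is $\frac12|o-y|^2$. The five protagonists control the two rows of $B$, the two rows of $A$, and the vector $(c_1,c_2,c_0)$. Each is confined to the $L_1$ ball of radius $\beta$. There are $T=12$ examples.

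**Theorem 3 (Failure of Regret Matching)** *For every $\Lambda\ge1$ there are a radius $\beta$ and a nonempty open set $\mathcal D\subset(\mathbb R^2\times\mathbb R^3)^{12}$ of training sets for the RLG with the following property. For each training set in $\mathcal D$, each batch size $b$ and each $\delta>0$, there is a nonempty open set of initial scores from which:*

*(1) With probability at least $1-\delta$, mini-batch RM satisfies*
$$\operatorname{gap}(\theta^{(k)})\ge1\quad\text{and}\quad L(\theta^{(k)})\ge\Lambda\min_\Theta L\qquad\text{on every round }k.\tag{1}$$

*(2) Full-batch RM converges to a point of Nash gap zero.*

Neither $\beta$ nor $\mathcal D$ depends on the batch size. Because (1) holds on every round, keeping the best iterate does not help.

**Corollary 4** *Fix a training set in $\mathcal D$, a batch size, and $\sigma>0$. With independent $N(0,\sigma^2)$ initial scores, (1) has positive probability. For every $\delta>0$, in a network made of sufficiently many parallel copies of the RLG, the gap stays at least $1$ forever with probability at least $1-\delta$.*

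### 3.1 Other Learning Algorithms

The same training sets defeat the other two rules of [17].

**Theorem 5** *Take $\beta$ and $\mathcal D$ from Theorem 3. Fix a training set in $\mathcal D$, a batch size $b$, $\delta>0$ and $\eta\ge\sqrt b/\beta$. For all sufficiently large $k_0$, each of EWA and PSGD with $\eta^{(k)}=\eta/\sqrt{k_0+k}$ has a nonempty open set of initial scores from which (1) holds with probability at least $1-\delta$.*

### 3.2 Mechanism and Scope

Sampling makes $AB$ fluctuate around its optimum. When the noise covariance and the curvature are misaligned, these fluctuations circulate in a preferred direction. A loop returns the product $AB$ to its starting point but leaves the two factors slightly rotated.

The rotation per round is proportional to the squared step times the noise variance. The effective step of RM is inversely proportional to the square root of the accumulated variance. The noise level therefore cancels, and the hidden layer turns at a rate of order $\beta^2/k$ for every batch size.

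Meanwhile the third output spends its whole budget on its bias. At every angle, some signed hidden unit is a much better expert than the bias. Over a full turn, however, each hidden unit averages to nearly zero. Its score falls linearly in $k$, so it is never used.

These results concern identity gates, independent sampling and fixed batch sizes. We do not estimate the probability in Corollary 4, which may be very small for one copy. We make no claim that this failure occurred in the experiments of [17].

## 4 Related Work

With exact gradients, Anagnostides et al. [3] prove that the truncated rule RM$^+$ finds approximate KKT points in polynomially many rounds, while RM can take exponentially many. Bounded regret for RM$^+$ in potential games is studied in [6], and [7] proves point convergence for quadratic potentials. Theorem 1(2) combines descent estimates of this kind with the Łojasiewicz argument of [1]. The sparsity statement parallels identification in dual averaging [12]. We include Theorem 1 for contrast; the contribution is in Section 3.

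Unconstrained stochastic dual averaging finds stationary points [14], whereas follow the regularized leader can fail under constraints [2]. Theorem 3 establishes a different kind of failure. It applies to regret matching, holds on an open set of least-squares training problems, and is absent under exact gradients.

Noise-induced motion along a manifold of minimizers was analyzed by Katzenberger [9] and by Li, Wang and Arora [13]. The "motor" in [13] is the origin of the idea that this motion can be periodic. Lemma 6 is a decreasing-step version of their averaging principle, proved with perturbed test functions [11]. Circulating currents in SGD are discussed in [4], and diffusive drift in linear networks in [16]. The symmetric part of our equation (6) corresponds to the noise equilibrium of [18], while the rotation comes from its antisymmetric part.

Bounded SGD iterates converge on analytic losses when the steps decay fast enough [5]. Kong [10] gives a nonsmooth mini-batch counterexample to convergence. Theorem 2 shows that, at the step sizes used for regret minimization, failure to settle at a minimizer is generic in a standard polynomial model.

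## 5 Conclusion

Mini-batch regret matching need not approach the Nash equilibria of a deep learning game, even when its full-batch version does. The growing negative regrets that produce exact sparsity can also keep a useful edge switched off forever. It remains open whether the same failure occurs in fully connected softplus networks, or under random reshuffling.

## A Proofs for Section 2

Throughout the appendices, $|\cdot|$ is the Euclidean or Frobenius norm and $c$ denotes a positive constant.

**Proof (of Theorem 1):** At one vertex, let $\gamma$ be the score increment, $z=r_+$, $R=|z|$ and $S=\mathbf 1^\top z$. Primes denote the next round. Since $\gamma\cdot z=0$, we have $z\cdot z'\ge z\cdot r'=R^2$ and $R'^2\le|z+\gamma|^2=R^2+|\gamma|^2$. So $R$ is nondecreasing and $R=O(\sqrt k)$.

(1) Suppose $\theta^{(k)}\to\theta$. By the strong law for bounded martingale differences, $r^{(k)}/k$ tends to the full-batch increment $\gamma(\theta)$. The bound on $R$ gives $\gamma(\theta)\le0$, which says that the gap is zero. An expert with $\gamma_i(\theta)<0$ eventually has a negative score. On an $L_1$ ball, this applies to both experts of any weight whose derivative is not of largest magnitude.

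(2) Put $E_v=\gamma\cdot(z'-z)=\gamma\cdot z'$. Each term $\gamma_i(z_i'-z_i)$ is at least $(z_i'-z_i)^2$. Also
$$g_v\cdot(\theta_v'-\theta_v)=E_v/S',\qquad \|\rho'-\rho\|_1\le2\|z'-z\|_1/S'.$$
Smoothness of $L$ therefore gives, for large enough $R_0$,
$$L-L'\ge\sum_v\big(E_v/S_v'-O(E_v/S_v'^2)\big)\ge\tfrac12\sum_vE_v/S_v'.$$
Moreover $R'^2=z'\cdot r+E_v\le R'R+E_v$, so $R'-R=O(E_v/S')$. Hence $R$ stays bounded. Writing $E_k$ for $\sum_vE_v$ on round $k$, we obtain $L_k-L_{k+1}\ge cE_k$. Thus $L_k\downarrow L_\infty$ and $E_k\to0$.

Regard $L$ as an analytic function of the stacked vector $z$, with partial derivatives $-\gamma_i/S$. Let $I$ be the set of coordinates that are positive on both rounds $k$ and $k+1$. Obtain $z^\circ$ from $z$ by zeroing the other coordinates. On $I$ we have $z_i'-z_i=\gamma_i$, and each positive coordinate outside $I$ has $z_i'-z_i=-z_i$. Consequently, for large $k$,
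$$|z^\circ-z|\le\sqrt{E_k},\qquad |L(z^\circ)-L_k|=O(E_k),\qquad |\nabla_IL(z^\circ)|=O(\sqrt{E_k}).$$

The Łojasiewicz inequality [15] states that if $f$ is analytic near a compact set, then for some $p\in[\frac12,1)$ we have $|f-L_\infty|^p=O(|\nabla f|)$ at the points of that set where $f$ is close to $L_\infty$. Apply it to the restrictions of $L$ to the finitely many relevant coordinate subspaces. This gives $(L_k-L_\infty)^p=O(\sqrt{E_k})$.

If $L_k=L_\infty$, then $z$ no longer moves. Otherwise concavity gives
$$(L_k-L_\infty)^{1-p}-(L_{k+1}-L_\infty)^{1-p}\ge c\sqrt{E_k}.$$
So $\sum_k\sqrt{E_k}<\infty$ and $z$ converges. The argument of (1) shows that the limit has gap zero. ■

## B Averaging the Noise

For the TLP, let $C=\mathbb E\,xx^\top$ be positive definite, let $W_*$ be the least-squares solution, and set $w=AB-W_*$. The batch gradient $G_k$ with respect to the product $AB$ is the batch average of $(ABx-y)x^\top$. It is affine in $w$ and has conditional mean $wC$.

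We consider states $z=(u,w)$, with $u$ in a compact set $\mathcal U$, obeying
$$z_{k+1}=z_k+\epsilon_kM(z_k)G_k+\epsilon_k^2K(z_k,G_k)+O(\epsilon_k^3),\qquad\epsilon_k=\eta_0/\sqrt k.\tag{2}$$
Here $M=(M_u,M_w)$ acts linearly on $G$. Both $M$ and $K$ are smooth for $z$ near $\mathcal U\times\{0\}$. We assume that $G\cdot M_wG<0$ there for all $G\neq0$.

Fix a point $(u,0)$, and let $G$ be the batch gradient there, which has mean zero. Define an operator on matrices by $\mathcal TY=-(M_wY)C$. Its eigenvalues have positive real parts, because it is the product of a positive definite operator and one with positive definite symmetric part. The Lyapunov equation
$$\langle\mathcal TY\otimes Y+Y\otimes\mathcal TY\rangle=\mathbb E\,G\otimes G\tag{3}$$
therefore determines a unique second moment $\langle Y\otimes Y\rangle$. Angle brackets denote averages of quadratic expressions under this moment.

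Let
$$\mu=\mathbb E\,K-\langle DM[MY]\,\mathcal TY\rangle .$$
The **drift** $F(u)$ is the projection of $\mu$ onto $\{w=0\}$ along the range of $M$.

For any smooth map $\Psi$, equation (3) gives $\langle D^2\Psi[MY,M\mathcal TY]\rangle=\frac12\mathbb E\,D^2\Psi[MG,MG]$. Hence
$$\mathbb E\big(D\Psi\,K+\tfrac12D^2\Psi[MG,MG]\big)-\langle D(D\Psi\,M)[MY]\,\mathcal TY\rangle=D\Psi\,\mu.\tag{4}$$
In particular, $\mu$ transforms as a vector and may be computed in any coordinates.

**Lemma 6** *Let $(z_k)_{k\ge k_0}$ be adapted, and let $\tau$ be a stopping time with $u_k\in\mathcal U$ for $k<\tau$. Suppose that (2) holds, with a fixed error constant, until time $\tau$ or until $|w_k|$ exceeds a fixed $r_0>0$. Put*
$$\tilde u_k=u_{k_0}+\sum_{j=k_0}^{k-1}\epsilon_j^2F(u_j).$$
*For every $\delta>0$, if $k_0$ is large enough and $|w_{k_0}|$ is small enough, then with probability at least $1-\delta$,*
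$$|w_k|\le\delta\quad\text{and}\quad|u_k-\tilde u_k|\le\delta\qquad\text{for all finite }k\in[k_0,\tau].$$
*The threshold for $|w_{k_0}|$ does not depend on $k_0$.*

**Proof:** Decrease $r_0$ if necessary. Stop all processes at $\tau$ or when $|w_k|>r_0$, whichever comes first.

*The fast variable.* Let $\phi(w)=(\operatorname{tr}wCw^\top)^{3/2}$. Its gradient is $3\phi^{1/3}wC$ and its Hessian is $O(|w|)$. So
$$\mathbb E_k\phi(w_{k+1})-\phi(w_k)\le-2c\,\epsilon_k|w_k|^3+O(\epsilon_k^2|w_k|+\epsilon_k^3)\le-c\,\epsilon_k|w_k|^3+O(\epsilon_k^{5/2}),$$
where the second step is Young's inequality. Put
$$\mathrm{err}_k=\epsilon_k|w_k|^3+\epsilon_k^{5/2},\qquad\varrho=|w_{k_0}|^3+k_0^{-1/4}.$$
Summation and the maximal inequality for nonnegative supermartingales give
$$\mathbb E\sum_k\mathrm{err}_k=O(\varrho),\qquad\Pr\big(\sup_k|w_k|\ge t\big)=O(\varrho/t^3).\tag{5}$$

*The slow variable.* Write $Y=M_w(u,0)^{-1}w$, so that $wC=-\mathcal TY$. Let $\chi(z)=u-M_u(u,0)Y$. On $\{w=0\}$, the derivative $D\chi$ is the projection that defines $F$, and $D\chi\,M$ vanishes identically. The vectors $(0,w)$ and $MY$ differ by a vector tangent to $\{w=0\}$. Therefore
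$$D\chi(z)M(z)(wC)=P_u(Y)+O(|w|^3),\qquad P_u(Y):=-D(D\chi\,M)[MY]\,\mathcal TY .$$

By the eigenvalue condition on $\mathcal T$, there is a unique vector-valued symmetric bilinear form $q_u$ with $2q_u(Y,\mathcal TY)=P_u(Y)$. It is smooth in $u$. Set $\Phi=\chi+q_u(Y,Y)$. Then
$$\Phi=u+O(|w|),\qquad D\Phi\,M=O(|w|),\qquad D\Phi\,M(wC)=O(|w|^3).$$

Expand $\Phi(z_{k+1})$ using (2). At $w=0$, the mean coefficient of $\epsilon_k^2$ is
$$\mathbb E\big(D\chi\,K+\tfrac12D^2\chi[MG,MG]\big)+\mathbb E\,q_u(G,G).$$
By (3), the last term equals $\langle P_u(Y)\rangle$. By (4), the whole expression equals $F(u)$.

Since $\epsilon_k^2|w_k|+\epsilon_k^3=O(\mathrm{err}_k)$, the increment of $\Phi$ is $\epsilon_k^2F(u_k)+O(\mathrm{err}_k)$ plus a martingale difference. That difference has conditional variance $O(\epsilon_k^2|w_k|^2+\epsilon_k^4)=O(\mathrm{err}_k)$. By (5) and the inequalities of Markov and Doob, both accumulated errors tend to zero in probability, uniformly in time, as $\varrho\to0$. So does $\sup_k|w_k|$, and the probability of stopping because $|w_k|>r_0$ tends to zero. ■

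The lemma is uniform over compact smooth families of recursions, since a parameter can be appended to $u$ as a constant coordinate.

**Lemma 7** *Let $W_*$ be invertible and let $D_A,D_B$ be positive diagonal matrices. Consider the updates*
$$A\leftarrow A-\epsilon D_AGB^\top,\qquad B\leftarrow B-\epsilon D_BA^\top G,$$
*with $u=A$. Then $\mathcal TY=(D_AYB^\top B+AD_BA^\top Y)C$. The drift is $\dot A=-AX$, $\dot B=XB$, where*
$$A^\top D_A^{-1}A\,X+D_B^{-1}X\,BB^\top=A^\top\langle(\mathcal TY)Y^\top\rangle AD_B-B\langle Y^\top D_A\mathcal TY\rangle B^\top.\tag{6}$$

**Proof:** In the coordinates $(A,B)$ we have $K=0$ and $MG=-(D_AGB^\top,D_BA^\top G)$. This gives the formula for $\mathcal T$, the required negativity of $M_w$, and
$$\mu=-\big(D_A\langle(\mathcal TY)Y^\top\rangle AD_B,\ D_BB\langle Y^\top D_A\mathcal TY\rangle\big).$$
Every tangent vector to $\{AB=W_*\}$ has the form $(-AX,XB)$. The linear map $(\dot A,\dot B)\mapsto A^\top D_A^{-1}\dot A-D_B^{-1}\dot BB^\top$ annihilates the range of $M$. It therefore takes the same value on the drift and on $\mu$, which is (6). ■

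## C Almost Every Training Set

**Proof (of Theorem 2):** Take $D_A=D_B=I$. The drift scales as $1/b$, so whether it has a zero does not depend on $b$. We show that for almost every training set it has none.

*A necessary condition for a zero.* Let $N_1=\mathbb E\,GG^\top$ and $N_2=\mathbb E\,G^\top G$. Suppose that $C,W_*,N_1,N_2$ are invertible. At a zero of the drift, the right side of (6) vanishes. By (3), its symmetric part gives $A^\top N_1A=BN_2B^\top$. Thus $P=AA^\top$ satisfies
$$PN_1P=W_*N_2W_*^\top.$$
This equation has a unique positive definite solution, which is analytic in the data.

So $A=P^{1/2}R$ for an orthogonal $R$, and changing $R$ only conjugates the right side of (6). Let $\Xi$ be that right side at $A=P^{1/2}$. It is analytic in the data, and the drift has no zero when $\Xi\ne0$.

*A training set with $\Xi\ne0$.* For each $i\le n$, take two examples whose input $x$ is $i$ times the $i$th coordinate vector, with labels $0$ and $2x$. Add one example with $x=y=\mathbf 1$, and pad with zero examples. Then $W_*=I$, and $N_1=N_2$ is diagonal with distinct entries, while $C$ is not diagonal.

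Here $A=B=I$ and $\mathcal TY=2YC$, so $\langle(\mathcal TY)Y^\top\rangle$ is symmetric. With $\Pi=\langle Y^\top Y\rangle$, equation (3) gives $2(\Pi C+C\Pi)=N_2$. If $\Xi=0$, then $\Pi C$ is symmetric. In that case $N_2=4\Pi C$ commutes with $C$, which is false.

*Genericity.* Let $\mathcal G$ consist of the training sets whose $T\times2n$ data matrix has rank $2n$ and whose inputs $x_t$ and residuals $y_t-W_*x_t$ are all nonzero. On $\mathcal G$, the matrices $C,N_1,N_2$ are invertible. The complement of $\mathcal G$ is semialgebraic of codimension at least two:

- Loss of rank has codimension $T-2n+1$.
- A zero input has codimension $n$.
- A zero residual imposes $n$ independent conditions on the labels, unless the other inputs fail to span $\mathbb R^n$. That failure has codimension $T-n$.

So $\mathcal G$ is open, connected and of full measure. Adding a linear function of $x_t$ to the labels preserves $\mathcal G$ and shifts $W_*$ arbitrarily. Hence $\mathcal G$ is the product of a connected set with the space of matrices $W_*$. It follows that $\mathcal G\cap\{\det W_*\neq0\}$ has two components.

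By continuity near the example above, $\Xi$ is not identically zero on one component. Negating one label coordinate exchanges the components and conjugates $\Xi$. By analyticity, $\Xi\ne0$ almost everywhere.

*Nonconvergence.* Fix such a training set. Cover the invertible matrices by the interiors of countably many compact balls, on each of which some linear functional of $F$ is strictly positive. Suppose convergence to a minimizer has positive probability. Then for some ball $\mathcal U$ and some $k_1$, the event
$$\mathcal E=\{A_k\in\mathcal U\text{ for all }k\ge k_1,\ w_k\to0\}$$
has positive probability.

By Lévy's zero–one law, the conditional probability of $\mathcal E$ at time $k$ tends to one almost surely on $\mathcal E$. But $\sum\epsilon_k^2=\infty$. So whenever $k$ is large and $|w_k|$ is small, Lemma 6 shows that the iterates leave $\mathcal U$ with conditional probability at least $\frac12$. This is a contradiction. ■

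## D An Attracting Rotation

**The training set.** For a small $a>0$, put $q_1=1/(1-a)$, $q_2=1/(1+a)$, $p_i=1+q_i$ and $Q=\operatorname{diag}(q_1,q_2)$. Define
$$W_*=Q^{1/2},\quad C=\begin{pmatrix}1&a\\a&1\end{pmatrix}^{-1},\quad U=\begin{pmatrix}1-a&a^2/p_1\\-a^2/p_2&1+a\end{pmatrix},\quad N=\frac{U+U^\top}2,\quad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
The inputs and the first two label coordinates are as follows.

- Eight examples take $x$ to be plus or minus a column of $N^{1/2}$. The label is $W_*x$ plus either $(\sqrt6,0)$ or $(0,\sqrt6)$. All combinations occur.
- Four examples take $x$ to be plus or minus a column of $(6C-2N)^{1/2}$, with label $W_*x$.

Then $\mathbb E\,x=0$, $\mathbb E\,xx^\top=C$, and the least-squares solution is $W_*$, with loss $2$. For $b=1$ and $w=0$, the two rows of $G$ are uncorrelated and each has covariance $N$.

**The reference field.** RM adapts a separate step size at each neuron. We track these with a vector $\nu=(\nu^A,\nu^B)\in\mathbb R^4$. Let $u=(A,\nu)$ and $B=A^{-1}W_*$, and put
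$$D_A=\operatorname{diag}(\nu^A)^{-1/2},\qquad D_B=\operatorname{diag}(\nu^B)^{-1/2}.$$
For a parameter $\alpha\in(0,\frac14]$, and with $X$ given by (6) for $b=1$, consider
$$\dot A=-AX,\qquad\dot\nu^A_i=\alpha\big(\operatorname{tr}BNB^\top-2\nu_i^A\big),\qquad\dot\nu^B_j=\alpha\big(2(A^\top A)_{jj}-2\nu_j^B\big).\tag{7}$$
Write $e=A^\top A-I$, $\zeta=\nu^A-\mathbf 1$ and $\xi=\nu^B-\mathbf 1$. Define
$$d^2=|e|^2+|\zeta|^2+|\xi|^2,\qquad V=\tfrac12|e|^2+\frac{|\zeta|^2+|\xi|^2}{8\alpha}.$$
Along (7), $\dot V$ does not depend on $\alpha$.

**Lemma 8** *Let $\Omega=a^2\sqrt{q_1q_2}/(p_1p_2)$. If $a$ and $d$ are sufficiently small and $\det A>0$, then along (7),*
$$X=\Omega J+O(d),\qquad\dot V\le-d^2/8.$$

**Proof:** *The circle $d=0$.* Here $A$ is a rotation, $B=A^\top W_*$, and $\mathcal TY=Y(I+Q)C$. Let
$$\Pi=\tfrac12UC^{-1}(I+Q)^{-1}.$$
Both off-diagonal entries of $\Pi$ equal $a/(p_1p_2)$, so $\Pi$ is symmetric. Since $\Pi(I+Q)C=U/2$, equation (3) is solved by uncorrelated rows of covariance $\Pi$. Hence
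$$\langle Y^\top\mathcal TY\rangle=U,\qquad\langle(\mathcal TY)Y^\top\rangle=\tfrac12(\operatorname{tr}U)I=I.$$
Direct multiplication gives $W_*UW_*=I-\Omega J(I+Q)$. Equation (6) becomes
$$XA^\top(I+Q)A=\Omega A^\top J(I+Q)A,$$
so $X=\Omega A^\top JA=\Omega J$. Also $\operatorname{tr}BNB^\top=\operatorname{tr}NQ=2$. Thus $\dot e=0$ and $\dot\nu=0$ on the circle, for every small $a$. The first claim follows by smoothness.

*Linearization at $a=0$.* Now $W_*=C=N=I$ and $\mathcal T$ is self-adjoint. So $\langle\mathcal TY\otimes Y\rangle$ is half the identity. The right side of (6) is then
$$(I+e)D_B-\tfrac12(\operatorname{tr}D_A)(I+e)^{-1}.$$
Let $\bar\zeta=(\zeta_1+\zeta_2)/2$. Up to errors $O(d^2)$, we get $X=e-\frac14\operatorname{diag}\xi+\frac14\bar\zeta I$ and
$$\dot e=-2e+\tfrac12\operatorname{diag}\xi-\tfrac12\bar\zeta I,\qquad\dot\zeta_i/\alpha=-\operatorname{tr}e-2\zeta_i,\qquad\dot\xi_j/\alpha=2e_{jj}-2\xi_j.$$
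The functions $\dot e$ and $\dot\nu/\alpha$ are smooth in $(u,a)$ and vanish on the circle for every small $a$. The three displayed formulas therefore hold for small $a$ with errors $O(d^2+ad)$. Consequently
$$\dot V=-2|e|^2+\sum_je_{jj}\xi_j-\bar\zeta\operatorname{tr}e-\tfrac12|\xi|^2-\tfrac12|\zeta|^2+O(d^3+ad^2).$$
The cross terms are at most
$$|e|(|\xi|+|\zeta|)\le\tfrac32|e|^2+\tfrac13(|\xi|^2+|\zeta|^2).$$
So $\dot V\le-d^2/6+O(d^3+ad^2)$, which proves the second claim. ■

We now fix such an $a>0$, small enough that $W_*$ and $C$ are within $0.01$ of $I$.

## E Proofs of the Main Results

Let $m=\max(10,\sqrt{15\Lambda})$ and $\alpha=2/\beta^2$. We take $\beta\ge\max(m,16)$ sufficiently large in terms of $m$ alone. Complete the training set of Appendix D with the third label
$$y_3=\beta+1+mx_1.$$
Call the expert $(c_1,c_2,c_0)=(0,0,\beta)$ the **leader**. Put $\lambda=\mathbb E(y_3-\beta)$ and $p=\mathbb E(y_3-\beta)x$. For this training set, $\lambda=1$ and $p$ is $m$ times the first column of $C$.

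At the leader, the third output has loss at least $m^2/2$. In contrast, the feasible point
$$B=\beta I,\qquad A=W_*/\beta,\qquad(c_1,c_2,c_0)=(m/\beta,\,0,\,\beta-m/\beta)$$
has total loss at most $4$.

Let $\mathcal D$ be an open neighborhood of this training set on which:

- $W_*$, $C$ and the single-example moment $\mathbb E\,G\otimes G$ are within $\alpha$ of their reference values.
- $\lambda\in(\frac34,\frac54)$ and $|p|\in(0.9m,1.1m)$.
- $\min_\Theta L<5$, and the third output has loss greater than $m^2/3$ at the leader.

Fix a training set in $\mathcal D$, and number the rounds from $k_0$. While the third output plays the leader, it sends no gradient to the hidden layer. The other four neurons then receive as $g_v$ the rows of $-GB^\top$ and $-A^\top G$.

Let $\mathcal U=\{V\le\sqrt\alpha,\ \det A>0\}$. On this compact set,
$$8\alpha V\le d^2\le2V\le2\sqrt\alpha.\tag{8}$$
For EWA and PSGD we fix $\nu=\mathbf 1$ throughout.

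**Lemma 9** *For each of the three rules and all large $k_0$, the four neurons have a nonempty open set of initial scores with $V<\sqrt\alpha/4$, $\det A>0$, and $|w|$ as small as desired, from which the following holds. As long as $u\in\mathcal U$, $|w|$ is small and the leader is played, their state obeys (2), with*
$$\epsilon_k^2/b=1/(2\alpha'k)\quad\text{for a constant }\alpha'\le\alpha.$$
*The drift is $F_1/b$, where, with constants independent of $b$ and $\beta$,*
$$(F_1)_A=-\Omega AJ+O(\alpha^{1/4}),\qquad DV\,F_1\le-d^2/8+O(\alpha d)\qquad\text{on }\mathcal U.\tag{9}$$

**Proof:** Consider one neuron, with weights $\theta\in\mathbb R^2$, negative gradient $g$, and scores $r_{i\pm}$. Every rule conserves $\psi=r_{1+}+r_{1-}-r_{2+}-r_{2-}$.

*RM.* Suppose all four scores are positive, with sum $S$, and put $s=S/(2\beta^2)$. The update is exactly
$$s'=s-\alpha\,\theta\cdot g,\qquad s'\theta'=s\theta+g.$$
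Hence
$$\theta'=\theta+\frac{(I+\alpha\theta\theta^\top)g}{s-\alpha\,\theta\cdot g},$$
and the quantity $s^2(1+\alpha|\theta|^2)$ increases by exactly $\alpha|g|^2+\alpha^2(\theta\cdot g)^2$.

Set $\epsilon_k^2=b/(2\alpha k)$ and $\nu=\epsilon_k^2s^2(1+\alpha|\theta|^2)$. With $\ell=\sqrt{(1+\alpha|\theta|^2)/\nu}$, we have $1/s=\epsilon_k\ell$, and so
$$\theta'=\theta+\big(\epsilon_k\ell+\alpha\epsilon_k^2\ell^2\,\theta\cdot g\big)(I+\alpha\theta\theta^\top)g+O(\epsilon_k^3),$$
$$\nu'=\nu+\alpha\epsilon_k^2\big(|g|^2+\alpha(\theta\cdot g)^2-2\nu/b\big)+O(\epsilon_k^4).$$

To check positivity, start with $|\psi|<S_{k_0}/4$. In the region considered, and for one further step, these formulas give $|\theta|\le2$. The monotone quantity above then gives $S\ge S_{k_0}/2$. Each score is at least
$$S/4-S|\theta_i|/(2\beta)-|\psi|/4\ge S/16.$$
By induction the scores stay positive and the formulas remain valid.

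*PSGD.* Start with $|\psi|<\frac14$. The same linear calculation shows that all four probabilities stay positive. Hence $\theta'=\theta+\epsilon_kg$ exactly, with $\epsilon_k=2\beta^2\eta/\sqrt k$.

*EWA.* Write $r_{i\pm}=l_i\pm2t_i/\beta$ and $\pi_i=e^{l_i}/(e^{l_1}+e^{l_2})$. Then $\pi$ is constant, $t'=t+\epsilon_kg$ with $\epsilon_k=\beta^2\eta/(2\sqrt k)$, and
$$\theta_i=\frac{\beta\pi_i\sinh(2t_i/\beta)}{\sum_j\pi_j\cosh(2t_j/\beta)}.$$
Start with $|\psi|<\alpha$. On bounded sets, the map $t\mapsto\theta$ then differs from the identity by $O(\alpha)$, together with any fixed number of derivatives. Taylor expansion gives (2).

For PSGD and EWA, the assumption $\eta\ge\sqrt b/\beta$ gives $\alpha'\le\alpha$. For all three rules the initial conditions are open. They can be met because $\theta$, $\psi$ and, for RM, $S$ can be chosen independently.

In every case $\mathbb E\,K$ and $\mathbb E\,G\otimes G$ scale as $1/b$ on $\{w=0\}$, so the drift does too. The coefficients $M,K$ of the weight updates, and their derivatives, are within $O(\alpha)$ of those in Lemma 7. Also $\nu$ has no first-order increment, so its drift is just the mean of its second-order increment.

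It follows that $F_1$ differs from (7) by $O(\alpha)$ in the $A$ component and, for RM, by $O(\alpha^2)$ in the $\nu$ component. For the other two rules, the $\nu$ terms of $\dot V$ vanish. Lemma 8 and (8) now give (9). ■

**Proof (of Theorems 3 and 5):** Let $\kappa=0$ for RM and $\kappa=\frac12$ for the other rules. Put
$$Z_k=k_0^{1-\kappa}+\sum_{j=k_0}^{k-1}j^{-\kappa}\ \ge\ k^{1-\kappa}.$$
The third output has five experts other than the leader, and we assign each a **deficit**. For RM, the deficit is minus its score, divided by $\beta$. For EWA and PSGD, it is the leader's score minus its own, divided by $\beta\eta$.

Start the four neurons as in Lemma 9, and start all five deficits above $k_0^{1-\kappa}$. For RM, also give the leader a positive score. These conditions define a nonempty open set. Let $\tau$ be the first round on which $u_k\notin\mathcal U$ or some deficit is below $Z_k/4$. We show that $\tau=\infty$ with probability at least $1-\delta$.

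*Step 1: averaging applies.* Take $k_0$ large. Before $\tau$, RM and PSGD play exactly the leader, and under RM its score does not change. EWA plays within $O(e^{-c\sqrt k})$ of the leader, and the resulting change in the gradients is absorbed by the error term of (2). So Lemma 6 applies. Work on its good event, with a tolerance $\delta'\le\min(\alpha,\delta/2)$ that may be taken as small as needed.

*Step 2: the state stays in $\mathcal U$.* On the shell $\sqrt\alpha/4\le V\le\sqrt\alpha$, inequality (8) gives $d\ge\alpha^{3/4}$. For small $\alpha$, (9) then bounds $DV\,F_1$ above by a negative constant on the shell.

Take $\delta'$ small and $k_0$ large. If $k<\tau$ and $V(\tilde u_k)\ge\sqrt\alpha/2$, then $u_k$ lies in the shell, and Taylor expansion gives $V(\tilde u_{k+1})<V(\tilde u_k)$. Since the steps are small, $V(\tilde u_k)\le\frac23\sqrt\alpha$ for all $k\le\tau$. Hence $V(u_k)<\sqrt\alpha$. Small steps also preserve $\det A>0$, so $u_k\in\mathcal U$ for all $k\le\tau$.

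*Step 3: the hidden units average out.* By (9),
$$2\alpha'j\,(\tilde A_{j+1}-\tilde A_j)=-\Omega A_jJ+O(\alpha^{1/4}).$$
Multiply by $j^{-\kappa}$ and sum over $k_0\le j<k$. The matrices $\tilde A_j$ are bounded and $j^{1-\kappa}$ is increasing. Summation by parts therefore bounds the left side by $O(\alpha k^{1-\kappa})$.

The constant $\Omega>0$ is fixed, and $B_j=A_j^\top W_*+O(\alpha^{1/4})$. Thus
$$\Big|\sum_{j=k_0}^{k-1}j^{-\kappa}B_jp\Big|=O(m\alpha^{1/4})Z_k\le Z_k/8\qquad(k\le\tau),\tag{10}$$
provided $\beta$ is large in terms of $m$.

*Step 4: the deficits keep growing.* On round $j<\tau$, the conditional mean increment of a deficit is
$$j^{-\kappa}\big(\lambda\mp(B_jp)_i\big)$$
for a signed hidden unit, and $2j^{-\kappa}\lambda$ for the negative bias. For EWA there are further errors, whose total tends to zero as $k_0\to\infty$.

The martingale differences are $O(j^{-\kappa})$. By Azuma's inequality, their stopped sum at time $k$ exceeds $Z_k/8$ in magnitude with probability at most $2e^{-ck/\log k}$. For large $k_0$, a union bound excludes this for all $k$ and all five experts, outside an event of probability $\delta/2$.

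On the remaining event, (10) shows that for all $k\le\tau$ every deficit is at least
$$\tfrac34Z_k-\tfrac18Z_k-\tfrac18Z_k-o(1)>Z_k/4.$$
Together with Step 2, this gives $\tau=\infty$.

*Step 5: the gap and the loss.* On every round, the smallest singular value of $B_k$ is at least $0.9$. At the leader, the third output can gain
$$\beta\big(\|B_kp\|_\infty-\lambda\big)\ge\beta\big(0.81m/\sqrt2-\tfrac54\big)>4\beta$$
by deviating. Its loss exceeds $m^2/3\ge5\Lambda>\Lambda\min_\Theta L$. Both bounds have slack that absorbs the exponentially small deviation of EWA. This proves (1) for all three rules.

Finally, the initial positive RM scores of the four neurons grow without bound as $k_0\to\infty$. The leader's initial score may also be required to be arbitrarily large. We can therefore ensure the hypothesis of Theorem 1(2), which gives the full-batch statement of Theorem 3. ■

**Proof (of Corollary 4):** A nondegenerate Gaussian gives positive mass to every nonempty open set, which proves the first claim.

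For the second, let $\pi_0>0$ be the Gaussian mass of the initial set that Theorem 3 provides for $\delta/2$. Take $n$ copies that share their inputs, and sum their losses. Each copy evolves as it would alone. With probability $1-(1-\pi_0)^n$, some copy starts in that initial set. The batches are independent of the initialization, so the first such copy keeps a gap of at least $1$ forever with conditional probability at least $1-\delta/2$. It remains to choose $n$ with $(1-\pi_0)^n\le\delta/2$. ■
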